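\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{graphicx,booktabs,cite}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Price of Confidence in Decentralized Stochastic Optimization with Biased Gradients}
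\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error floors for decentralized optimization with biased gradients bound an average over the iterates, but an agent must eventually use one model. We ask how small the gradient of that model can be with probability $1-\beta$, and determine the answer in closed form. It depends on the relative bias $M_f<1$, the absolute bias $\sigma_f^2$ and the heterogeneity $\zeta^2$. As $\beta$ goes from one to zero, the optimal squared norm goes from $B^2=(M_f\zeta^2+\sigma_f^2)/(1-M_f)$ to $4B^2/(1-M_f)$. No number of queries improves this curve. Momentum tracking attains it at all confidence levels simultaneously, with linear speedup, when each agent samples its output with one explicit local weight. For objectives whose gradients point outward on a known sphere, a fixed-point argument attains $B^2$ with certainty. However, we prove that even for identical agents, any fixed improvement on the curve then needs a number of queries exponential in the dimension.
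\end{abstract}

\section{Introduction}
In decentralized learning, $n$ agents exchange messages with their neighbors in a graph in order to solve
\begin{equation}\label{problem}
\min_{\bx\in\R^d}F(\bx):=\frac1n\sum_{i=1}^n f_i(\bx),
\end{equation}
where agent $i$ holds the smooth, possibly nonconvex function $f_i$. Compression and inexact local computation introduce systematic errors into the gradients. A common model bounds the squared bias of agent $i$ by $M_f\|\nabla f_i\|^2+\sigma_f^2$ \cite{AS,Jiang}. In this model, Xu et al.\ \cite{Xu} proposed the momentum tracking method Biased-DMT. They bounded its mean squared gradient norm, averaged over time, by a vanishing term plus a floor $\mathcal O(M_f\zeta^2+\sigma_f^2)$, where $\zeta^2$ measures data heterogeneity.

Such a bound shows that the trajectory contains good models, without identifying one. For unbiased gradients this causes no difficulty, because one can test several candidates with fresh samples and keep the best \cite{GL}. Confidence then costs samples but no accuracy. For biased gradients the test is itself biased. This leads to our question: \emph{what is the smallest gradient norm that an agent can guarantee for its output with probability $1-\beta$?}

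We denote the answer by $r_\beta$. For purely absolute bias it is
\begin{equation}\label{eq:abs}
r_\beta=\sigma_f\cdot
\begin{cases}
2(1-\beta), & \beta\le 1-1/\sqrt2,\\
1/\sqrt{\beta(2-\beta)}, & \beta\ge 1-1/\sqrt2.
\end{cases}
\end{equation}
Lemma~\ref{lem:curve} gives the general formula. Our contributions are the following.
\begin{itemize}
\item \textbf{One Output Rule for Every Confidence Level.} We keep the iteration of Biased-DMT and weight each iterate by the largest rate of ascent compatible with the local tracker. The rule does not depend on $\beta$ and uses no extra communication. It approaches $r_\beta$ at rate $(nT)^{-1/4}$ for every $M_f<1$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:rate}).
\item \textbf{An Exactly Matching Lower Bound.} No algorithm guarantees less than $r_\beta$, even with a central server, no sampling noise and arbitrarily many queries (Theorem~\ref{thm:lower}).
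\item \textbf{A Sharp Computational Threshold.} For confined objectives, confidence costs no accuracy if exponentially many queries are allowed. For identical agents, $r_\beta$ is exactly the accuracy at which the query complexity changes from dimension-free to exponential in $d$ (Theorem~\ref{thm:confined}).
\end{itemize}

\section{Related Work}

\subsection{Tracking Methods and High-Probability Bounds}
Gradient tracking \cite{NEXT} and momentum tracking \cite{MT} let each agent follow a network average, which removes the drift caused by heterogeneous data. Armacki, Cai and Sayed \cite{ACS} prove order-optimal high-probability rates for stochastic gradient tracking, in a noise model that produces no error floor. Biased oracles are treated by Jiang et al.\ \cite{Jiang} for decentralized SGD and by Xu et al.\ \cite{Xu} for momentum tracking. Both give guarantees in expectation.

\subsection{Error Floors and Lower Bounds}
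For one agent, Ajalloeian and Stich \cite{AS} obtain the mean-square floor $\sigma_f^2/(1-M_f)$ and show that SGD can stall there. Shyam and Bullins \cite{SB} give query lower bounds for reaching the order of the absolute bias. Sangsiri and Tao \cite{ST} determine the attainable objective gap of distributed convex problems up to a constant factor. Another approach stops when the observed gradient is small \cite{PKS,BCS}, which certifies the output at a larger radius. To our knowledge, the dependence of the floor on the confidence level has not been determined, even for one agent.

Our lower bounds borrow three ideas. An oracle with a constant nonzero answer was used against deterministic nonsmooth optimization by Jordan et al.\ \cite{Jordan}. Functions with a prescribed distribution of gradients are built by lamination, a standard device in the calculus of variations \cite{Muller}. Finally, approximate Brouwer fixed points need exponentially many queries \cite{HPV,Bab}. Ding and Yuan \cite{DY} used this fact for deterministic algorithms on constrained nonsmooth problems.

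\subsection{Summary of Theoretical Comparisons}
Throughout the paper, $0\le M_f<1$ and
\begin{equation}\label{eq:constants}
\kappa=1-M_f,\quad c=M_f\zeta^2+\sigma_f^2>0,\quad B^2=c/\kappa.
\end{equation}
Table~\ref{tab:comparison} expresses the earlier approaches in our criterion. Its first two rows use Markov's inequality. Its second and third rows apply single-agent methods to the averaged oracle. The stopping test uses a threshold just above $\sqrt c$, and its radius follows from \eqref{eq:ball} below. Our bound is strictly smaller than all three for every $\beta\in(0,1)$, and it is optimal.

\begin{table}[htbp]
\centering
\caption{Limiting bounds on $\|\nabla F(\hat\bx)\|^2$ at confidence $1-\beta$.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.3}
\resizebox{\columnwidth}{!}{
\begin{tabular}{lccl}
\toprule
\textbf{Method} & \textbf{Network} & $M_f$ & \textbf{Bound}\\
\midrule
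Biased-DMT, uniform output \cite{Xu} & \checkmark & $\le\frac1{256}$ & $(64M_f\zeta^2+16\sigma_f^2)/\beta$\\
SGD, uniform output \cite{AS} & $\times$ & $<1$ & $B^2/\beta$\\
Stopping test, cf.\ \cite{PKS,BCS} & $\times$ & $<1$ & $4B^2/\kappa$\\
\midrule
\textbf{Algorithm~\ref{alg}} & \checkmark & $<1$ & $r_\beta^2$\\
\textbf{Every algorithm} & either & $<1$ & at least $r_\beta^2$\\
\bottomrule
\end{tabular}}
\end{table}

\section{Preliminaries}

\subsection{Notations}
Vector norms are Euclidean and $s_+=\max\{s,0\}$. The matrices $\bX^t,\bM^t,\bV^t\in\R^{d\times n}$ have the agents' variables as columns. A bar denotes the average over agents, so that $\bar\bX=\bX\mathbf J$ with $\mathbf J=\mathbf 1\mathbf 1^\top/n$. We write $\|\bX\|_n=\|\bX\|_F/\sqrt n$. For a sequence, $\|z\|_T^2=\frac1T\sum_{t=0}^{T-1}\|z^t\|^2$, where matrices are measured in $\|\cdot\|_n$. The letter $C$ denotes a universal constant that may change between lines.

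Let $\psi(s)=\sqrt{M_fs^2+c}$ for $s\ge0$. This function is nondecreasing and $\sqrt{M_f}$-Lipschitz, and $\psi(B)=B$. Hence $\psi(s)\le\max\{s,B\}$. Since $1-\sqrt{M_f}\ge\kappa/2$, we also have, for $e\ge0$,
\begin{equation}\label{eq:absorb}
s\le\psi(s)+e\quad\Longrightarrow\quad s\le B+2e/\kappa.
\end{equation}
The \emph{defect} of an observation $\bh$ relative to a gradient $\bg$ is
\[
D(\bg,\bh)=\big(\|\bg-\bh\|-\psi(\|\bg\|)\big)_+.
\]
It is convex and $1$-Lipschitz in $\bh$, and $2$-Lipschitz in $\bg$. We call the pair \emph{compatible} if $D(\bg,\bh)=0$, or equivalently if
\begin{equation}\label{eq:compatible}
2\ip{\bg}{\bh}\ge\kappa\|\bg\|^2+\|\bh\|^2-c.
\end{equation}
Completing the square shows that the gradients compatible with $\bh$ form the ball
\begin{equation}\label{eq:ball}
K(\bh)=\Big\{\bg:\Big\|\bg-\frac{\bh}{\kappa}\Big\|\le\frac{\sqrt{M_f\|\bh\|^2+\kappa c}}{\kappa}\Big\}.
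\end{equation}
Let $K_\epsilon(\bh)$ be the concentric ball whose radius is smaller by $\epsilon$.

\subsection{Proposed Algorithm: Weighted Output for Biased-DMT}
A step along $-\bh$ may increase the objective. Our weight is the largest rate at which this can happen:
\begin{align}
\pi(\bh)&=\Big(\max_{\bg\in K(\bh)}\ip{\bg}{-\bh}\Big)_+\nonumber\\
&=\frac{\|\bh\|}{\kappa}\Big(\sqrt{M_f\|\bh\|^2+\kappa c}-\|\bh\|\Big)_+.\label{eq:weight}
\end{align}
For absolute bias, $\pi(\bh)=\|\bh\|(\sigma_f-\|\bh\|)_+$. The rule therefore favors observations at half the bias level over those near zero.

Algorithm~\ref{alg} returns $\bx_i^t$ with probability proportional to $\pi(\bv_i^t)+\delta$. Its last three updates are those of \cite{Xu}. The selection uses reservoir sampling with independent coins, so each agent stores only one more vector and one more scalar.

\begin{algorithm}[htbp]
\caption{Biased-DMT with weighted output, at agent $i$}
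\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eta,\delta>0$, $\lambda\in(0,1]$, and the bounds $M_f,c$.
\STATE $\bx_i^0=\mathbf 0$, \ $\bv_i^0=\bmm_i^0=\tilde g_i(\bx_i^0)$, \ $\Omega_i=0$.
\FOR{$t=0,\dots,T-1$}
\STATE $\Omega_i\leftarrow\Omega_i+\pi(\bv_i^t)+\delta$
\STATE With probability $(\pi(\bv_i^t)+\delta)/\Omega_i$, set $\hat\bx_i\leftarrow\bx_i^t$.
\STATE $\bx_i^{t+1}=\sum_jw_{ij}\bx_j^t-\eta\bv_i^t$
\STATE $\bmm_i^{t+1}=(1-\lambda)\bmm_i^t+\lambda\tilde g_i(\bx_i^{t+1})$
\STATE $\bv_i^{t+1}=\sum_jw_{ij}\bv_j^t+\bmm_i^{t+1}-\bmm_i^t$
\ENDFOR
\STATE \textbf{Output:} $\hat\bx_i$.
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions}
We work in the setting of \cite{Xu}.

\begin{assumption}[Objectives]\label{ass:f}
Each $\nabla f_i$ is $L$-Lipschitz, $F(\mathbf 0)-\inf F\le\Delta$, and $\frac1n\sum_i\|\nabla f_i(\bx)-\nabla F(\bx)\|^2\le\zeta^2$ for all $\bx$.
\end{assumption}

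\begin{assumption}[Network]\label{ass:W}
The matrix $\bW=[w_{ij}]$ is doubly stochastic, and $\|\bW-\mathbf J\|_2\le1-\rho$ with $\rho\in(0,1]$.
\end{assumption}

\begin{assumption}[Oracles]\label{ass:oracle}
Conditionally on the past, the agents' responses are independent and satisfy
\begin{align*}
\E\|\tilde g_i(\bx)-\E\tilde g_i(\bx)\|^2&\le\sigma^2,\\
\|\E\tilde g_i(\bx)-\nabla f_i(\bx)\|^2&\le M_f\|\nabla f_i(\bx)\|^2+\sigma_f^2.
\end{align*}
\end{assumption}

An \emph{algorithm} is any randomized procedure that knows these parameters, learns about the objectives only through the oracles $\tilde g_i$, and returns a point $\hat\bx$. This point need not have been queried. Fix $M_f,\zeta,\sigma_f$ and $\beta\in(0,1)$. A radius $r$ is \emph{attainable} if, for every choice of the other parameters, some algorithm ensures
\[
\Prob\big(\|\nabla F(\hat\bx)\|>r\big)\le\beta
\]
on every instance. The \emph{floor at confidence $1-\beta$} is the infimum of the attainable radii.

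\section{Convergence Analysis}
We first study a single compatible pair, then transfer the result to the trajectory, and finally construct matching instances. For $\beta\in(0,1)$, define
\begin{align}
\varphi_\beta(z)&=\frac{(1-z)^2+2z(1-z)/\beta}{1-M_fz^2},\nonumber\\
r_\beta^2&=B^2\max_{(1-2\beta)_+\le z\le1}\varphi_\beta(z).\label{eq:rdef}
\end{align}

\subsection{Auxiliary Lemmas}

\begin{lemma}[Closed Form]\label{lem:curve}
The polynomial $1-2z-z^2+M_fz(1+z^2)$ has a unique root $z_0$ in $(0,1)$. Let $\beta_0=(1-z_0)/2$. Then
\begin{equation}\label{eq:closed}
\frac{r_\beta^2}{B^2}=
\begin{cases}
\dfrac{4(1-\beta)^2}{1-M_f(1-2\beta)^2},&\beta\le\beta_0,\\[3mm]
\dfrac{2/\beta}{2-\kappa\beta+\sqrt{(2-\kappa\beta)^2-4M_f}},&\beta\ge\beta_0.
\end{cases}
\end{equation}
The maximizer in \eqref{eq:rdef} lies in $(0,1)$, the radius $r_\beta$ is continuous in $\beta$, and $1<r_\beta^2/B^2<\min\{1/\beta,4/\kappa\}$.
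\end{lemma}
\noindent\textit{Proof:} See Appendix A.

The next inequality explains why one weight works for all $\beta$.

\begin{lemma}[Weight Inequality]\label{lem:weight}
The function $\pi$ is $B$-Lipschitz. Every compatible pair satisfies $\pi(\bh)+\ip{\bg}{\bh}\ge0$. If in addition $\|\bg\|>r_\beta$, then
\begin{equation}\label{eq:key}
\beta\big(\pi(\bh)+\ip{\bg}{\bh}\big)\ge\pi(\bh)+\frac{\beta\kappa}{2}\big(\|\bg\|^2-r_\beta^2\big).
\end{equation}
\end{lemma}
\noindent\textit{Proof:} See Appendix B.

\begin{remark}
Lemma~\ref{lem:weight} implies
\[
\pi(\bh)\,\mathbf 1\{\|\bg\|>r_\beta\}\le\beta\pi(\bh)+\beta\ip{\bg}{\bh}.
\]
Along the flow $\dot\bx=-\bh$, the integral of $\ip{\bg}{\bh}$ is the decrease of $F$, which is at most $\Delta$. Up to a bounded term, bad points thus carry at most a fraction $\beta$ of the weight, although we cannot tell which points they are.
\end{remark}

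A tracker is only approximately compatible with the gradient. The following two lemmas control this error.

\begin{lemma}[Weighted Selection]\label{lem:select}
Let $(\bg^t,\bv^t)_{t=0}^{T-1}$ be any fixed vectors. Put $D^t=D(\bg^t,\bv^t)$ and
\begin{equation}\label{eq:Z}
Z=\frac1T\sum_{t=0}^{T-1}\Big[\ip{\bg^t}{\bv^t}+(B+\|\bg^t\|)D^t\Big].
\end{equation}
Draw $\tau$ with $\Prob(\tau=t)\propto\pi(\bv^t)+\delta$. For all $\beta\in(0,1)$,
\begin{multline*}
\Prob\Big(\|\bg^\tau\|^2>r_\beta^2+\frac{4\delta}{\kappa\beta}\Big)\\
\le\beta+\frac{(Z-\delta)_+}{\delta}+\frac{B^2\|D\|_T^2}{4\delta^2}.
\end{multline*}
\end{lemma}
\noindent\textit{Proof:} See Appendix C.

Let $\Gamma=L\Delta+B^2+\zeta^2+\sigma^2$ and
\begin{align}
\mathcal E={}&\frac{\sigma^2}{n}\Big(\lambda+\frac1{\lambda T}\Big)+\frac{n}{\rho^2}\Big(\lambda^2\sigma^2+\frac\Gamma T\Big)\nonumber\\
&+\Big(\frac{L^2\eta^2}{\lambda^2}+\frac{n\lambda^2}{\rho^2}\Big)\Big(B^2+\frac{\Delta}{\kappa^2\eta T}\Big).\label{eq:E}
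\end{align}

\begin{lemma}[Compatibility of the Trackers]\label{lem:track}
Let Assumptions~\ref{ass:f}--\ref{ass:oracle} hold, and let
\begin{equation}\label{eq:steps}
\lambda\le\frac{\kappa\rho}{\sqrt n},\qquad
\eta\le\min\Big\{\frac{\kappa\lambda}{140L},\frac{\rho^2}{10L}\Big\}.
\end{equation}
Denote by $D_i^t$ and $Z_i$ the quantities of Lemma~\ref{lem:select} for the pairs $(\nabla F(\bx_i^t),\bv_i^t)$. There is a random variable $Y\ge0$ with $\E Y^2\le C\mathcal E$ such that, for every agent $i$,
\[
\|D_i\|_T\le Y,\qquad Z_i\le3BY+\frac{9Y^2}{\kappa}+\frac{8\Delta}{\kappa\eta T}.
\]
\end{lemma}
\noindent\textit{Proof:} See Appendix D.

The lower bounds use a periodic function whose gradients are all compatible with a single observation.

\begin{lemma}[Hidden Periodic Objective]\label{lem:hidden}
Let $0\le r<r_\beta$. There exist $a\in(0,\sqrt c)$, $\epsilon\in(0,1)$, $p>\max\{r,B\}$ and a smooth $\mathbb Z^2$-periodic function $\Phi:\R^2\to\R$ with these properties.
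\begin{enumerate}
\item The ball $K_\epsilon(a\be_1)$ contains $\mathbf 0$, $p\be_1$ and every $\nabla\Phi(\by)$.
\item The set $\{\by\in[0,1]^2:\|\nabla\Phi(\by)\|>r\}$ has area at least $\beta+\epsilon$.
\end{enumerate}
\end{lemma}
\noindent\textit{Proof:} See Appendix E.

We also use Babichenko's extension of the bound of \cite{HPV} to randomized algorithms. It is needed only in Theorem~\ref{thm:confined}(b).

\begin{lemma}[Fixed-Point Queries \cite{Bab}]\label{lem:brouwer}
There are constants $\Lambda,c_0>0$ and $\epsilon_0\in(0,1)$ such that the following holds for all large $d$. Suppose that a randomized algorithm evaluates a map $\mathcal T:[0,1]^d\to[0,1]^d$ at points of its choice. Suppose that, whenever $\mathcal T$ is $\Lambda$-Lipschitz in $\|\cdot\|_\infty$, it finds $\by$ with $\|\mathcal T(\by)-\by\|_\infty\le\epsilon_0$ with probability at least $2/3$. Then it makes at least $2^{c_0d}$ evaluations in the worst case.
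\end{lemma}

\subsection{Main Convergence Results}

\begin{theorem}[Simultaneous Confidence Bound]\label{thm:upper}
Under Assumptions~\ref{ass:f}--\ref{ass:oracle} and \eqref{eq:steps}, Algorithm~\ref{alg} satisfies, for every agent $i$ and every $\beta\in(0,1)$,
\begin{multline}\label{eq:upper}
\Prob\Big(\|\nabla F(\hat\bx_i)\|^2>r_\beta^2+\frac{4\delta}{\kappa\beta}\Big)\\
\le\beta+\frac{8\Delta}{\kappa\delta\eta T}+C\Big(\frac{B^2}{\delta^2}+\frac1{\kappa\delta}\Big)\mathcal E.
\end{multline}
\end{theorem}
\noindent\textit{Proof:} See Appendix F.

\begin{corollary}[Linear Speedup]\label{cor:rate}
Let Assumptions~\ref{ass:f}--\ref{ass:oracle} hold, $\alpha\in(0,1)$ and $T\ge140^4n^5/(\kappa\rho)^4$. For a sufficiently large universal constant $C_1$, choose
\[
\lambda=\sqrt{\frac nT},\quad \eta=\frac{\lambda}{L(nT)^{1/4}},\quad \delta=\frac{C_1\Gamma}{\kappa\alpha(nT)^{1/4}}.
\]
Then, for every agent $i$ and every $\beta\in(0,1)$,
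\[
\Prob\Big(\|\nabla F(\hat\bx_i)\|^2>r_\beta^2+\frac{4C_1\Gamma}{\kappa^2\alpha\beta(nT)^{1/4}}\Big)\le\beta+\alpha.
\]
In particular, every $r>r_\beta$ is attainable at confidence $1-\beta$ with a number of iterations independent of $d$.
\end{corollary}
\noindent\textit{Proof:} See Appendix G.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Let $\beta\in(0,1)$, $0\le r<r_\beta$ and $L>0$. There is $\Delta<\infty$ such that the following holds for all $n\ge2$ and $d\ge4$. For every algorithm, some instance satisfying Assumptions~\ref{ass:f} and~\ref{ass:oracle} with $\sigma=0$ has
\[
\Prob\big(\|\nabla F(\hat\bx)\|>r\big)>\beta.
\]
Together with Corollary~\ref{cor:rate}, this shows that the floor at confidence $1-\beta$ equals $r_\beta$.
\end{theorem}
\noindent\textit{Proof:} See Appendix H.

\begin{remark}
By \eqref{eq:closed},
\[
\lim_{\beta\to1}r_\beta^2=\frac{c}{1-M_f},\qquad
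\lim_{\beta\to0}r_\beta^2=\frac{4c}{(1-M_f)^2}.
\]
The ratio is unbounded as $M_f\to1$. This regime describes aggressive compression, since top-$k$ sparsification has $1-M_f=k/d$ \cite{AS}. Restarts and validation are algorithms in the sense of Theorem~\ref{thm:lower}, so they cannot remove the loss under these assumptions alone. The network affects only the rate of approach to the floor.
\end{remark}

The instances of Theorem~\ref{thm:lower} are periodic, and the iterates can drift forever on them. To exclude this, call $F$ \emph{confined at radius $R$} if
\begin{equation}\label{eq:confined}
\ip{\nabla F(\bx)}{\bx}\ge R\,\psi(\|\nabla F(\bx)\|)\quad\text{when }\|\bx\|=R.
\end{equation}
For example, a Lipschitz loss plus a positive multiple of $\|\bx\|^2$ is confined at every large radius. The algorithm is given $R$.

\begin{theorem}[Confined Objectives]\label{thm:confined}
Consider confined instances satisfying Assumptions~\ref{ass:f} and~\ref{ass:oracle} with $\sigma=0$.
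\begin{itemize}
\item[(a)] For every $\varepsilon>0$, a deterministic algorithm returns a point with $\|\nabla F(\hat\bx)\|\le B+\varepsilon$ using at most $(1+32LR/(\kappa\varepsilon))^d$ queries per agent.
\item[(b)] Let $\zeta=0$, $\beta\in(0,1)$, $0\le r<r_\beta$ and $L>0$. There are $\Delta<\infty$, independent of $d$, and radii $R=\mathcal O(d^{5/2})$ for which any algorithm that ensures $\Prob(\|\nabla F(\hat\bx)\|>r)\le\beta$ on all such instances needs $2^{\Omega(d)}$ queries in the worst case.
\end{itemize}
\end{theorem}
\noindent\textit{Proof:} See Appendix I.

\begin{remark}
In the setting of part (b), every radius in $(B,r_\beta)$ can be reached, with query complexity between $2^{\Omega(d)}$ and $2^{\mathcal O(d\log d)}$. Every radius above $r_\beta$ is reached by Algorithm~\ref{alg} at a query cost independent of $d$ and $R$.
\end{remark}

\section{Numerical Illustration}
This section evaluates formulas and reports no simulations.

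\subsection{Values of the Floor}
Table~\ref{tab:values} compares \eqref{eq:closed} with the better of Markov's inequality and the stopping test.

\begin{table}[htbp]
\centering
\caption{Values of $r_\beta^2/B^2$, with $\min\{1/\beta,4/\kappa\}$ in parentheses.}
\label{tab:values}
\begin{tabular}{ccccc}
\toprule
$M_f$ & $\beta=0.5$ & $\beta=0.25$ & $\beta=0.1$ & $\beta=0.01$\\
\midrule
$0$ & 1.33 (2) & 2.25 (4) & 3.24 (4) & 3.92 (4)\\
$0.5$ & 1.44 (2) & 2.58 (4) & 4.76 (8) & 7.54 (8)\\
$0.9$ & 1.67 (2) & 3.17 (4) & 7.64 (10) & 28.90 (40)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Impact of the Output Rule}
Uniform sampling does not attain the floor. Take identical noiseless agents with $d=1$, $M_f=0$ and $\sigma_f=1$, and let the oracle be $h=F'-1$. Let $F$ be periodic, with slope $-4$ on one ninth of each period and slope $1/2$ elsewhere. Round its corners on short intervals, keeping $F'\in[-4,1/2]$.

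Here $v^t=m^t\in[-5,-1/2]$, and the momentum recursion gives $|m^t-h(x^t)|\le5L\eta/\lambda$. Under the tuning of Corollary~\ref{cor:rate}, we have $\eta/\lambda\to0$ and $\eta T\to\infty$. Thus $x^{t+1}-x^t=\eta|h(x^t)|(1+o(1))$ uniformly in $t$. By Riemann sums, the empirical law of the iterates modulo the period tends to the density proportional to $1/|h|$. As the rounding intervals shrink, the mass of the steep part tends to
\[
\frac{(1/9)/5}{(1/9)/5+(8/9)/(1/2)}=\frac1{81}.
\]
A uniform iterate therefore has gradient norm $4$ with probability above $0.01$, whereas $r_{0.01}=1.98$.

\section{Conclusion}
Under biased gradients, the attainable accuracy depends on the required confidence. We determined this dependence exactly and showed that momentum tracking attains it with one local output rule. Two questions remain open. We have not optimized the rate of approach to $r_\beta$ or its dependence on $\rho$ and $\alpha$. Also, Theorem~\ref{thm:confined}(b) treats $\zeta=0$, and we do not know whether $r_\beta$ remains the exact computational threshold for confined problems with $M_f\zeta^2>0$.

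\appendices
\section*{APPENDIX}

\subsection{Proof of Lemma~\ref{lem:curve}}
Put $k=2/\beta-1>1$, so that the numerator of $\varphi_\beta$ is $(1-z)(1+kz)$. The derivative $\varphi_\beta'$ has the sign of
\[
N(z)=(k-1)(1+M_fz^2)-2(k-M_f)z.
\]
This function is convex, $N(0)>0$, and $N(1)=-(k+1)\kappa<0$. Hence $\varphi_\beta$ increases up to a point $z_*\in(0,1)$ and then decreases. The maximizer in \eqref{eq:rdef} is $\max\{z_*,1-2\beta\}\in(0,1)$.

Let $P$ be the polynomial in the lemma. On $[0,1]$ we have $P'(z)<(3z+1)(z-1)\le0$. Since $P(0)=1$ and $P(1)=-2\kappa$, its root $z_0$ is unique. Substitution gives $N(1-2\beta)=P(1-2\beta)/\beta$. Thus the maximizer is $1-2\beta$ exactly when $\beta\le\beta_0$. Moreover, for $(1-2\beta)_+\le z\le1$,
\begin{equation}\label{eq:edge}
\varphi_\beta(z)\le\frac{(1+z)^2}{1-M_fz^2},
\end{equation}
with equality at $z=1-2\beta$. This gives the first formula.

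For $0\le z<1$ we have
\[
\beta(1-z)(1+kz)=1-z^2-(1-\beta)(1-z)^2<1-M_fz^2,
\]
so $\varphi_\beta(z)<1/\beta$. Let $S=\varphi_\beta(z_*)$. The polynomial $(1-z)(1+kz)-S(1-M_fz^2)$ has a double root at $z_*$. Its discriminant vanishes, which gives
\[
M_f(\beta S)^2-(2-\kappa\beta)\beta S+1=0.
\]
If $M_f>0$, the product of the roots in $\beta S$ is $1/M_f>1$, so $\beta S<1$ is the smaller root. If $M_f=0$, there is only one root. This gives the second formula.

The upper bounds follow from $\varphi_\beta<1/\beta$ and \eqref{eq:edge}. The lower bound follows from $\beta_0<1/2$ in the first case and from $S>\varphi_\beta(0)=1$ in the second. Both formulas hold at $\beta_0$, so $r_\beta$ is continuous. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:weight}}
The inequality $\pi(\bh)+\ip{\bg}{\bh}\ge0$ follows from \eqref{eq:weight}. Put $a=\|\bh\|$. If $a>\sqrt c$, then $\pi(\bh)=0$, and \eqref{eq:compatible} gives $\ip{\bg}{\bh}\ge\kappa\|\bg\|^2/2$. This implies \eqref{eq:key}.

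Suppose that $a\le\sqrt c$, so that $\mathbf 0\in K(\bh)$. Let $z\in[0,1]$ be the norm of the center of $K(\bh)$ divided by its radius. By \eqref{eq:ball}, the radius is
\begin{equation}\label{eq:radius}
\varrho_z=B/\sqrt{1-M_fz^2},
\end{equation}
and
\begin{gather*}
a=\kappa z\varrho_z,\qquad c-a^2=\kappa\varrho_z^2(1-z^2),\\
\pi(\bh)=\kappa\varrho_z^2z(1-z).
\end{gather*}
Therefore \eqref{eq:compatible} becomes
\begin{equation}\label{eq:shifted}
\pi(\bh)+\ip{\bg}{\bh}\ge\frac\kappa2\big(\|\bg\|^2-\varrho_z^2(1-z)^2\big).
\end{equation}
Let $\|\bg\|>r_\beta$. We claim that $z\ge1-2\beta$. Otherwise, monotonicity of $(1+z)\varrho_z$ and equality in \eqref{eq:edge} would give
\[
\|\bg\|^2\le(1+z)^2\varrho_z^2\le B^2\varphi_\beta(1-2\beta)\le r_\beta^2.
\]
Thus $z$ is feasible in \eqref{eq:rdef}, and
\[
r_\beta^2\ge B^2\varphi_\beta(z)=\varrho_z^2(1-z)^2+\frac{2\pi(\bh)}{\kappa\beta}.
\]
Combining this with \eqref{eq:shifted} proves \eqref{eq:key}.

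For the Lipschitz bound, write $\pi=aq(a)$ on $[0,\sqrt c]$, where $q\ge0$ solves $\kappa q^2+2aq+a^2=c$. Then $q\le B$ and $a+q=\psi(q)\le B$. Implicit differentiation gives
\[
(aq)'=q-\frac{a(a+q)}{a+\kappa q}\in[-B,B].
\]
Finally, $\pi$ is continuous and vanishes for $a\ge\sqrt c$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:select}}
Fix $t$ and omit it from the notation. Let $I$ be the indicator of $\|\bg\|^2>r_\beta^2+4\delta/(\kappa\beta)$. Choose $\bh$ compatible with $\bg$ such that $\|\bh-\bv\|=D$. For either value of $I$, Lemma~\ref{lem:weight} gives
\[
(\pi(\bh)+2\delta)I\le\beta\big(\pi(\bh)+\ip{\bg}{\bh}\big).
\]
We use $|\pi(\bv)-\pi(\bh)|\le BD$ and $(s-\delta)_+\le s^2/(4\delta)$ to obtain
\begin{align*}
(\pi(\bv)+\delta)I&\le(\pi(\bh)+2\delta)I+(BD-\delta)_+\\
&\le\beta(\pi(\bv)+\delta)+\frac{B^2D^2}{4\delta}\\
&\quad+\beta\big[\ip{\bg}{\bv}+(B+\|\bg\|)D-\delta\big].
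\end{align*}
Sum over $t$, bound $\beta(Z-\delta)$ by $(Z-\delta)_+$, and divide by $\sum_t(\pi(\bv^t)+\delta)\ge T\delta$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:track}}
All estimates before the last step hold on every sample path. We repeatedly use the following consequence of Young's convolution inequality. If $0<\chi\le1$ and nonnegative numbers satisfy $z^t\le(1-\chi)z^{t-1}+u^t$ for $1\le t<T$, then, with $u^0=0$,
\begin{equation}\label{eq:filter}
\|z\|_T\le z^0/\sqrt{\chi T}+\|u\|_T/\chi.
\end{equation}

Write the matrix of oracle responses as $\nabla\mathbf F(\bX^t)+\mathbf E^t$, where $\nabla\mathbf F(\bX^t)$ has columns $\nabla f_i(\bx_i^t)$. Split $\mathbf E^t=\mathbf b^t+\boldsymbol\xi^t$ into bias and conditionally centered noise. Let $\boldsymbol\nu^0=\bar{\boldsymbol\xi}^0$ and $\boldsymbol\nu^t=(1-\lambda)\boldsymbol\nu^{t-1}+\lambda\bar{\boldsymbol\xi}^t$, where $\bar{\boldsymbol\xi}^t\in\R^d$ is the average noise. Put $\bg^t=\nabla F(\bar\bx^t)$ and
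\begin{align*}
\mathsf g&=\|\bg\|_T,& \mathsf m&=\|\bar\bmm\|_T,\\
\mathsf x&=\|\bX-\bar\bX\|_T,& \mathsf v&=\|\bV-\bar\bV\|_T,\\
\mathsf d&=\|D(\bg,\bar\bmm)\|_T,& \mathsf n&=\|\boldsymbol\nu\|_T,\\
G&=\max\{\mathsf g,B\},& H&=G+\mathsf m,\\
\theta&=L\eta/\lambda,& \gamma&=\sqrt{2\Delta/(\eta T)}.
\end{align*}
Double stochasticity gives $\bar\bv^t=\bar\bmm^t$ and $\bar\bx^{t+1}=\bar\bx^t-\eta\bar\bmm^t$.

\textbf{Bounding the Defect.}
Assumption~\ref{ass:f} gives $\|\nabla\mathbf F(\bar\bX^t)\|_n^2\le\|\bg^t\|^2+\zeta^2$. By Assumption~\ref{ass:oracle} and smoothness,
\begin{equation}\label{eq:bias}
\|\mathbf b^t\|_n\le\psi(\|\bg^t\|)+L\|\bX^t-\bar\bX^t\|_n.
\end{equation}
The average $\boldsymbol\mu^t$ of the conditional mean responses therefore satisfies
\begin{equation}\label{eq:mean}
D(\bg^t,\boldsymbol\mu^t)\le2L\|\bX^t-\bar\bX^t\|_n.
\end{equation}
The vector $\by^t=\bar\bmm^t-\boldsymbol\nu^t$ obeys $\by^t=(1-\lambda)\by^{t-1}+\lambda\boldsymbol\mu^t$, and $D(\bg^0,\by^0)=0$. The convexity and Lipschitz properties of $D$ give
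\begin{align*}
D(\bg^t,\by^t)\le{}&(1-\lambda)D(\bg^{t-1},\by^{t-1})+2L\eta\|\bar\bmm^{t-1}\|\\
&+2\lambda L\|\bX^t-\bar\bX^t\|_n.
\end{align*}
By \eqref{eq:filter},
\begin{equation}\label{eq:d1}
\mathsf d\le\mathsf n+2\theta\mathsf m+2L\mathsf x.
\end{equation}

\textbf{Bounding the Disagreement.}
Write $\partial\bX^t=\bX^t-\bX^{t-1}$ and $\partial\bX^0=\mathbf 0$, and likewise for other sequences. Let $e_0=\|\mathbf E^0\|_n$, so that $\|\bV^0-\bar\bV^0\|_n\le\zeta+e_0$. Mixing contracts disagreement by the factor $1-\rho$. Hence \eqref{eq:filter} gives
\begin{equation}\label{eq:xv}
\mathsf x\le\frac{\eta\mathsf v}{\rho},\qquad
\rho\mathsf v\le\frac{\zeta+e_0}{\sqrt T}+\|\partial\bM\|_T.
\end{equation}
In particular, $L\mathsf x\le\rho\mathsf v/10$.

Split $\bM=\mathbf P+\mathbf Q$, where $\mathbf P$ and $\mathbf Q$ follow the momentum recursion and its initialization with inputs $\nabla\mathbf F(\bX^t)$ and $\mathbf E^t$, respectively. For $t\ge1$,
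\[
\partial\mathbf P^t=(1-\lambda)\partial\mathbf P^{t-1}+\lambda\big(\nabla\mathbf F(\bX^t)-\nabla\mathbf F(\bX^{t-1})\big).
\]
Using \eqref{eq:filter}, $\|\bW-\mathbf I\|_2\le2$ and \eqref{eq:steps}, we get
\begin{align*}
\|\partial\mathbf P\|_T&\le L\|\partial\bX\|_T\le L(2\mathsf x+\eta\mathsf v+\eta\mathsf m)\\
&\le3\rho\mathsf v/10+\lambda\mathsf m.
\end{align*}
Next, $\partial\mathbf Q^t=\lambda(\mathbf E^t-\mathbf Q^{t-1})$ and $\|\mathbf Q\|_T\le e_0/\sqrt{\lambda T}+\|\mathbf E\|_T$. The sequence $\psi(\|\bg^t\|)$ has $\|\cdot\|_T$ norm $\psi(\mathsf g)\le G$. Thus \eqref{eq:bias} gives $\|\mathbf E\|_T\le G+L\mathsf x+\|\boldsymbol\xi\|_T$, and
\[
\|\partial\mathbf Q\|_T\le e_0/\sqrt T+2\lambda(G+\|\boldsymbol\xi\|_T)+\rho\mathsf v/5.
\]
Set $\mathsf j=(\zeta+2e_0)/\sqrt T+2\lambda\|\boldsymbol\xi\|_T$. Substitution in \eqref{eq:xv} yields
\begin{equation}\label{eq:v}
\mathsf v\le2(\mathsf j+2\lambda H)/\rho.
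\end{equation}
Since $\lambda\le\rho$, it follows that $2L\mathsf x\le\mathsf j+8\theta H$. Then \eqref{eq:d1} gives
\begin{equation}\label{eq:d2}
\mathsf d\le\mathsf n+\mathsf j+10\theta H.
\end{equation}

\textbf{Using Descent.}
Summing the smoothness inequality for $F(\bar\bx^t)$ gives
\begin{equation}\label{eq:descent}
\frac1T\sum_{t=0}^{T-1}\ip{\bg^t}{\bar\bmm^t}\le\frac{\gamma^2}2+\frac{L\eta}2\mathsf m^2.
\end{equation}
As $L\eta\le1$, polarization gives $\mathsf g^2\le\gamma^2+\|\bg-\bar\bmm\|_T^2$. Also $\|\bg-\bar\bmm\|_T\le\psi(\mathsf g)+\mathsf d$. By \eqref{eq:absorb},
\begin{equation}\label{eq:G}
G\le B+2(\gamma+\mathsf d)/\kappa,\qquad\mathsf m\le2G+\mathsf d.
\end{equation}
Thus $H\le3B+7(\gamma+\mathsf d)/\kappa$. Inserting \eqref{eq:d2} and using $\theta\le\kappa/140$, we obtain
\begin{equation}\label{eq:H}
H\le6B+14(\gamma+\mathsf n+\mathsf j)/\kappa.
\end{equation}

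\textbf{Passing to One Agent.}
Put $\bg_i^t=\nabla F(\bx_i^t)$, $\mathsf u=\sqrt n\,\mathsf v$, and
\[
Y=\mathsf d+2\mathsf u+L\eta\mathsf m,\qquad A=B+2(\gamma+Y)/\kappa.
\]
We have $\|\bv_i-\bar\bmm\|_T\le\mathsf u$ and $\|\bg_i-\bg\|_T\le\mathsf u/10$. Hence $\|D_i\|_T\le\mathsf d+2\mathsf u\le Y$. By \eqref{eq:G}, $\|\bg_i\|_T\le A$ and $\mathsf m\le3A$. Expand
\[
\ip{\bg_i}{\bv_i}=\ip{\bg}{\bar\bmm}+\ip{\bg_i}{\bv_i-\bar\bmm}+\ip{\bg_i-\bg}{\bar\bmm}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:descent} give
\begin{align*}
Z_i&\le\frac{\gamma^2}2+A\Big(\frac32L\eta\mathsf m+\frac{13}{10}\mathsf u+2\mathsf d+4\mathsf u\Big)\\
&\le\frac{\gamma^2}2+3AY\le3BY+\frac{4\gamma^2+9Y^2}{\kappa}.
\end{align*}
This is the claimed bound on $Z_i$.

\textbf{Taking Expectations.}
Let $\vartheta=\theta+\lambda\sqrt n/\rho\le2\kappa$. By \eqref{eq:v}, \eqref{eq:d2} and \eqref{eq:H},
\begin{align*}
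Y&\le\mathsf n+5\sqrt n\,\mathsf j/\rho+11\vartheta H\\
&\le C\big(\mathsf n+\sqrt n\,\mathsf j/\rho+\vartheta(B+\gamma/\kappa)\big).
\end{align*}
The noise vectors are orthogonal in expectation across agents and times, so $\E\|\boldsymbol\nu^t\|^2\le((1-\lambda)^{2t}+\lambda)\sigma^2/n$. Therefore $\E\mathsf n^2\le(\lambda+1/(\lambda T))\sigma^2/n$. Smoothness gives $\|\bg^0\|^2\le2L\Delta$, so $\E e_0^2\le2\Gamma$ and $\E\mathsf j^2\le C(\Gamma/T+\lambda^2\sigma^2)$. Together these prove $\E Y^2\le C\mathcal E$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:hidden}}
By continuity, choose $\beta'\in(\beta,1)$ with $r_{\beta'}>r$. Let $z\in(0,1)$ be the maximizer in \eqref{eq:rdef} for $\beta'$. With $\varrho_z$ as in \eqref{eq:radius}, put
\[
a=\kappa z\varrho_z,\quad q=(1-z)\varrho_z,\quad\ell=(1-\beta')q/\beta'.
\]
The disc $K=K(a\be_1)$ has center $(z\varrho_z,0)$ and radius $\varrho_z$. Its interior contains the origin, so $a<\sqrt c$, and its leftmost point is $(-q,0)$. The inequality $z\ge1-2\beta'$ is equivalent to $\ell\le(1+z)\varrho_z$. Thus there is $s\ge0$ for which $(\ell,\pm s)$ lie on the boundary of $K$. These points satisfy
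\begin{equation}\label{eq:vertices}
\ell^2+s^2=2z\varrho_z\ell+(1-z^2)\varrho_z^2=r_{\beta'}^2.
\end{equation}

Choose smooth $1$-periodic functions $\chi$ and $S$ with $0\le\chi\le1$, $\int_0^1\chi=\beta'$ and $|S'|\le1$. By smoothing an indicator and a triangle wave, we can make the measures of $\{\chi=1\}$ and $\{|S'|=1\}$ in one period arbitrarily close to $\beta'$ and $1$. Make their product exceed $\beta$. Fix $t\in(0,1)$ with $tr_{\beta'}>\max\{r,B\}$. For a positive integer $N$, define
\[
\Phi(\by)=t\int_0^{y_1}\!\big((\ell+q)\chi(u)-q\big)\,du+\frac{ts}{N}\chi(y_1)S(Ny_2).
\]
This function is periodic because $(\ell+q)\beta'=q$. Uniformly in $\by$,
\begin{align*}
\nabla\Phi(\by)={}&t(1-\chi(y_1))\,(-q,0)\\
&+t\chi(y_1)\,\big(\ell,sS'(Ny_2)\big)+\mathcal O(1/N).
\end{align*}
By convexity, the main term lies in $tK$, which is a compact subset of the interior of $K$. By \eqref{eq:vertices}, it has norm $tr_{\beta'}>r$ on a set of area greater than $\beta$. The set $tK$ also contains $\mathbf 0$ and $p\be_1$, where $p=t(1+z)\varrho_z\ge tr_{\beta'}$. It remains to take $N$ large and then $\epsilon$ small. \hfill$\square$

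\subsection{Proof of Theorem~\ref{thm:upper}}
The selection coins do not affect the trajectory. Conditionally on the trajectory, agent $i$ returns $\bx_i^t$ with probability proportional to $\pi(\bv_i^t)+\delta$, so Lemma~\ref{lem:select} applies. Lemma~\ref{lem:track} and $(3BY-\delta)_+\le9B^2Y^2/(4\delta)$ bound the conditional failure probability by
\[
\beta+\frac{8\Delta}{\kappa\delta\eta T}+\Big(\frac{5B^2}{2\delta^2}+\frac9{\kappa\delta}\Big)Y^2.
\]
Taking expectations proves \eqref{eq:upper}. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:rate}}
Let $\varepsilon_T=(nT)^{-1/4}$. The condition on $T$ gives
\[
\varepsilon_T\le\frac{\kappa}{140},\qquad\lambda\le\Big(\frac{\kappa\rho}{140n}\Big)^2,\qquad\frac{n\lambda^2}{\rho^2}\le\varepsilon_T^2.
\]
Hence \eqref{eq:steps} holds. Since $\Delta/(\eta T)=L\Delta\varepsilon_T$, we also get $\mathcal E\le C\Gamma\varepsilon_T^2/\kappa$. Write $\delta=A\varepsilon_T$ with $A=C_1\Gamma/(\kappa\alpha)\ge B^2$. The terms added to $\beta$ in \eqref{eq:upper} total at most
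\[
\frac{8L\Delta}{\kappa A}+\frac{C\Gamma}{\kappa}\Big(\frac{B^2}{A^2}+\frac{\varepsilon_T}{\kappa A}\Big)\le\frac{C\Gamma}{\kappa A}\le\alpha
\]
when $C_1$ is large. Finally, given $r>r_\beta$, choose $\alpha\in(0,\beta)$ with $r_{\beta-\alpha}<r$. Apply the bound at level $\beta-\alpha$ and take $T$ large. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
Take $a,\epsilon,\Phi$ from Lemma~\ref{lem:hidden}, and choose $S>0$ with $\sup\|\nabla^2\Phi\|_2\le LS$. Let $\bu_1,\dots,\bu_n$ be equally spaced unit vectors in the plane of $\be_3,\be_4$, so that $\sum_i\bu_i=\mathbf 0$. For $\boldsymbol\omega\in[0,1]^2$, define
\begin{align*}
F(\bx)&=S\,\Phi\big((x_1,x_2)/S+\boldsymbol\omega\big),\\
f_i(\bx)&=F(\bx)+\zeta\ip{\bu_i}{\bx},\qquad
\tilde g_i(\bx)=a\be_1+\zeta\bu_i.
\end{align*}
Assumption~\ref{ass:f} holds with $\Delta=2S\|\Phi\|_\infty$. Since $\nabla F\in K(a\be_1)$ and $\nabla F\perp\bu_i$,
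\begin{align*}
\|\tilde g_i-\nabla f_i\|^2&=\|a\be_1-\nabla F\|^2\le M_f\|\nabla F\|^2+c\\
&=M_f\|\nabla f_i\|^2+\sigma_f^2.
\end{align*}
Thus Assumption~\ref{ass:oracle} holds with $\sigma=0$.

Draw $\boldsymbol\omega$ uniformly. The responses do not depend on $\boldsymbol\omega$, so $\hat\bx$ is independent of it. Hence $(\hat x_1,\hat x_2)/S+\boldsymbol\omega$ is uniform modulo $\mathbb Z^2$, and $\Prob(\|\nabla F(\hat\bx)\|>r)\ge\beta+\epsilon$. Some fixed $\boldsymbol\omega$ therefore has failure probability greater than $\beta$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:confined}}
\textbf{Part (a).}
Let $s=\kappa\varepsilon/(16L)$. Choose an $s$-net $\{\by_j\}$ of the ball $\mathbb B=\{\|\bx\|\le R\}$ with at most $(1+2R/s)^d$ points. Let $\bh_j$ be the average of the agents' responses at $\by_j$. As in \eqref{eq:mean}, it is compatible with $\nabla F(\by_j)$. For $\bx\in\mathbb B$, let $\bh(\bx)$ be the convex combination of the $\bh_j$ with weights proportional to $(2s-\|\bx-\by_j\|)_+$. This field is continuous and known to the algorithm, and
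\[
D(\nabla F(\bx),\bh(\bx))\le e:=4Ls.
\]

By Brouwer's theorem, the map that sends $\bx$ to the projection of $\bx-\bh(\bx)$ onto $\mathbb B$ has a fixed point. At this point either $\bh(\bx)=\mathbf 0$, or $\|\bx\|=R$ and $\bh(\bx)=-t\bx/R$ for some $t>0$. In the second case, \eqref{eq:confined} gives
\[
-t\ge\ip{\nabla F(\bx)}{\bx/R}-\psi(\|\nabla F(\bx)\|)-e\ge-e.
\]
Thus $\min_{\mathbb B}\|\bh\|\le e$. Return a minimizer $\hat\bx$, which requires no further queries. Then $\|\nabla F(\hat\bx)\|\le\psi(\|\nabla F(\hat\bx)\|)+2e$, and \eqref{eq:absorb} gives $\|\nabla F(\hat\bx)\|\le B+4e/\kappa=B+\varepsilon$.

\textbf{Part (b).}
We encode a fixed-point problem in the direction of the oracle, and hide rotated copies of $\Phi$ away from the approximate fixed points. All agents have the same objective and oracle. It suffices to obtain some smoothness constant independent of $d$. Indeed, replacing $F$ by $tF(\cdot/t)$ and $\tilde g$ by $\tilde g(\cdot/t)$ then gives any prescribed $L$, and multiplies $\Delta$ and $R$ by a constant.

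Take $a,\epsilon,p,\Phi$ from Lemma~\ref{lem:hidden} and $\Lambda,\epsilon_0,c_0$ from Lemma~\ref{lem:brouwer}. Set
\begin{gather*}
b=1+8\|\Phi\|_\infty/\epsilon,\qquad\iota=\min\{1,\kappa\epsilon/(2a)\},\\
\ell=16bd/\epsilon,\qquad\bar\ell=\ell\sqrt d,\qquad\Lambda_d=2+\Lambda\sqrt d,\\
S=4\Lambda_d\bar\ell/(\iota\epsilon_0),\qquad R_1=3\sqrt d\,S,\qquad R=3R_1.
\end{gather*}
Then $R=\mathcal O(d^{5/2})$, and $(2\bar\ell+1)/R_1\le\epsilon/4$ for large $d$.

\textbf{1. The Oracle.}
Let $\mathcal T$ be a $\Lambda$-Lipschitz map as in Lemma~\ref{lem:brouwer}, and let $\Pi$ be the projection onto $[0,1]^d$. Define
\[
U(\by)=\by-\min\big\{1,(3-\|\by\|/\sqrt d)_+\big\}\,\mathcal T(\Pi\by).
\]
This field is $\Lambda_d$-Lipschitz in the Euclidean norm. If $\|U(\by)\|<\epsilon_0$, then $\|\by\|\le\sqrt d+1\le2\sqrt d$, and hence
\begin{equation}\label{eq:fixed}
\|\Pi\by-\mathcal T(\Pi\by)\|\le\|\by-\mathcal T(\Pi\by)\|<\epsilon_0.
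\end{equation}
The oracle is
\[
\tilde g(\bx)=a\bu(\bx),\qquad\bu(\bx)=\frac{U(\bx/S)}{\max\{\|U(\bx/S)\|,\epsilon_0/4\}}.
\]
Each query needs one evaluation of $\mathcal T$. We have $\|\bu\|\le1$ everywhere, and $\bu(\bx)=\bx/\|\bx\|$ for $\|\bx\|\ge R_1$. Call $\bx$ \emph{regular} if $\|U(\bx/S)\|\ge\epsilon_0$.

\textbf{2. The Random Objective.}
Independently draw a uniformly shifted grid of cubes of side $\ell$, a uniform radius $\Theta\in[R_1,2R_1]$, and a uniform phase $\boldsymbol\omega\in[0,1]^2$. Call a cube $Q$ with center $\bx_Q$ \emph{active} if $\|\bx_Q\|\le\Theta$ and $\|U(\bx_Q/S)\|\ge\epsilon_0/2$. The field $U(\cdot/S)$ varies by at most $\iota\epsilon_0/4$ on any cube. On an active cube, $\bu$ is therefore a unit vector and $\|\bu(\bx)-\bu(\bx_Q)\|\le\iota$.

For an active $Q$, choose by a fixed measurable rule a matrix $\mathbf O_Q\in\R^{d\times2}$ with orthonormal columns, the first being $\bu(\bx_Q)$. Let $Q'$ be the closed concentric cube of side $\ell-4b$, and put
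\[
\chi_Q(\bx)=\big(1-\operatorname{dist}(\bx,Q')^2/b^2\big)_+^2.
\]
This cutoff equals one on $Q'$ and is supported inside $Q$. Its gradient is $-4(1-\|\mathbf z\|^2/b^2)_+\mathbf z/b^2$, where $\mathbf z$ is $\bx$ minus its projection onto $Q'$. The map $\bx\mapsto\mathbf z$ is $1$-Lipschitz. Hence $\nabla\chi_Q$ is bounded by $4/b$ and is $8/b^2$-Lipschitz. With $\Psi(s)=p\int_0^{s_+}\min\{u,1\}\,du$, define
\begin{align*}
F(\bx)={}&\sum_{Q\text{ active}}\chi_Q(\bx)\,\Phi(\mathbf O_Q^\top\bx+\boldsymbol\omega)\\
&+\Psi(\|\bx\|-\Theta-\bar\ell).
\end{align*}

\textbf{3. Verification of the Assumptions.}
The terms of $F$ have disjoint supports, and their gradients share a Lipschitz constant independent of $d$. Thus $\nabla F$ is Lipschitz with at most twice that constant. Also $F(\mathbf 0)-\inf F\le2\|\Phi\|_\infty$. On the sphere of radius $R$ we have $\nabla F(\bx)=p\bx/R$. Since $p>B$ implies $p\ge\psi(p)$, condition \eqref{eq:confined} holds.

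As $\zeta=0$, Assumption~\ref{ass:oracle} says that $\nabla F(\bx)\in K(a\bu(\bx))$. On an active cube,
\[
\nabla F=\chi_Q\mathbf O_Q\nabla\Phi+\Phi\nabla\chi_Q.
\]
The first term lies in $K_\epsilon(a\bu(\bx_Q))$, because this ball contains both $\mathbf 0$ and $\mathbf O_Q\nabla\Phi$. The second has norm at most $\epsilon/2$. Replacing $\bu(\bx_Q)$ by $\bu(\bx)$ preserves the radius and moves the center by at most $a\iota/\kappa\le\epsilon/2$. This proves the inclusion on active cubes. On the support of the radial term, $\nabla F$ lies on the segment from $\mathbf 0$ to $p\bu(\bx)$, which is contained in $K(a\bu(\bx))$. Elsewhere $\nabla F=\mathbf 0$, which is compatible because $\|a\bu\|\le\sqrt c$.

\textbf{4. Failure at Regular Points.}
Fix a regular $\bx$, and let $Q$ be its cube. The probability that $\bx\notin Q'$ is at most $4bd/\ell=\epsilon/4$. The probability that $\Theta-\bar\ell<\|\bx\|<\Theta+\bar\ell+1$ is also at most $\epsilon/4$. Condition on a grid and a radius outside these two events.

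If $\|\bx\|\ge\Theta+\bar\ell+1$, then $\|\nabla F(\bx)\|=p>r$. Otherwise $\|\bx\|\le\Theta-\bar\ell$, and regularity makes $Q$ active. In that case $\|\nabla F(\bx)\|=\|\nabla\Phi(\mathbf O_Q^\top\bx+\boldsymbol\omega)\|$, which exceeds $r$ with probability at least $\beta+\epsilon$. Consequently,
\begin{equation}\label{eq:regular}
\Prob\big(\|\nabla F(\bx)\|>r\big)\ge\beta+\epsilon/2.
\end{equation}

\textbf{5. The Reduction.}
Suppose that an algorithm makes at most $N$ queries and fails with probability at most $\beta$ on each of these instances. For fixed $\mathcal T$, the oracle does not depend on the grid, $\Theta$ or $\boldsymbol\omega$, so the output is independent of them. By \eqref{eq:regular},
\[
(\beta+\epsilon/2)\,\Prob(\hat\bx\text{ is regular})\le\beta.
\]
Thus $\hat\bx$ is not regular with probability at least $\epsilon/2$. On that event, \eqref{eq:fixed} shows that $\Pi(\hat\bx/S)$ is an $\epsilon_0$-approximate fixed point of $\mathcal T$. Run the algorithm $\lceil4/\epsilon\rceil$ times and check each candidate with one evaluation of $\mathcal T$. This succeeds with probability greater than $2/3$ for every such $\mathcal T$. Lemma~\ref{lem:brouwer} gives $\lceil4/\epsilon\rceil(N+1)\ge2^{c_0d}$. \hfill$\square$

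\end{document}
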